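\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{The Cost of Pendent Leaders in the Laplacian Controllability of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}\quad
Every critical set of a tree contains two pendent vertices, so a tree can always be controlled from its pendent vertices. We ask how many leaders this restriction costs. For an unweighted tree with $n\ge2$ vertices, let $n_0$ be the number of pendent vertices, $n_l$ the minimum number of leaders, and $n_p$ the minimum number of pendent leaders. We prove that a triple of positive integers $(n_0,n_l,n_p)$ occurs if and only if $n_l\le n_p\le n_0n_l/(n_l+1)$. The cost can also be polynomial in $n$: there are arbitrarily large trees with $n_l=1$ and $n_p\ge n^{1/3-o(1)}$. Finally, every set cover instance can be turned in polynomial time into a tree with $n_l=1$ whose $n_p$ equals the optimum. Unless P $=$ NP, the best polynomial-time approximation ratio for $n_p$ is therefore $\Theta(\log n)$.

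\medskip
\noindent\textbf{Keywords}\quad controllability; tree; minimum leader selection; pendent vertex; minimal perfect critical set; set cover

\section{Introduction}

A leader set controls an undirected network exactly when it meets every minimal support of a Laplacian eigenvector. Dai \cite{Dai} calls these supports minimal perfect critical sets (MPCS). In a tree, each of them contains at least two pendent vertices, and hence all pendent vertices but one suffice as leaders \cite[Proposition 3 and Theorem 3]{Dai}.

This raises a question. Can a \emph{minimum} leader set of a tree be found among the pendent vertices, and if not, how much is lost? The question matters whenever only the terminals of a network are accessible. Nothing is lost for paths, for stars, or for the synthetic tree worked out in \cite{Dai}. We show that the loss can be very large, and we determine it exactly in terms of the number of pendent vertices.

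\subsection{Literature Review}

The leader-follower model is due to Tanner \cite{Tanner}, and the eigenvector criterion for controllability can be found in \cite{JWLW}. Parlangeli and Notarstefano \cite{PN} settled paths and cycles by divisibility conditions. Ji, Lin and Yu \cite{JLY} described the controllability of trees through downer branches. Dai \cite{Dai,Dai2} used MPCS to select leaders in several families of trees.

On the spectral side, Gupta, Lather and Balaji \cite{GLB} characterized, by congruences on distances, the trees with an eigenvalue whose multiplicity is one less than the number of pendent vertices. The eigenvectors in Section \ref{sec:bound} are of the kind that occurs there. Bahmani and Kiani \cite[Theorem 14]{BK} showed that a Laplacian eigenvector of a tree can have a zero entry only if its eigenvalue is an algebraic unit. Salez \cite{Salez} realized every totally real algebraic integer as an adjacency eigenvalue of a tree, by generating numbers through the recursion for rooted trees. We borrow this idea in Section \ref{sec:single}. His construction attaches many equal branches to one vertex, which destroys controllability. Our main work is to prescribe many eigenvalues at once, in polynomial size, while one leader still controls the tree.

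On the algorithmic side, Olshevsky \cite{Olshevsky} proved that minimal controllability has approximation threshold $\Theta(\log n)$ when the system matrix is arbitrary. Ballotta and Joseph \cite{BJ} relate the selection of actuators from an admissible set to set multicover, again for general matrices. Here the matrix is the Laplacian of an unweighted tree, so no entry can be chosen freely.

For the minimum number $n_p$ of pendent leaders, the only earlier comparison we know is $n_l\le n_p\le n_0-1$, which follows from \cite{Dai}. Section \ref{sec:poles} develops the tools needed to go further. Section \ref{sec:bound} determines all possible triples $(n_0,n_l,n_p)$. Section \ref{sec:single} proves the polynomial gap and the reduction from set cover. Section \ref{sec:examples} gives a small example and shows that almost all labelled trees have $n_p>n_l$. Section \ref{sec:conclusion} states what remains open.

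\subsection{Notations and Preliminary Results}

Throughout, $T$ is an unweighted tree with $n\ge2$ vertices and Laplacian $\LL=\LL(T)$. Eigenvalues and eigenvectors of $T$ are those of $\LL$. A vertex of degree one is \emph{pendent}, and $n_0$ is the number of such vertices. For a nonempty leader set $X$ and follower set $F=V(T)\setminus X$, we say that $X$ \emph{controls} $T$ if the pair of submatrices $(\LL_{F\to F},\LL_{F\to X})$ satisfies Kalman's rank condition.

\begin{proposition}[\cite{JWLW}; see \cite{Dai}]\label{prop:pbh}
A set $X$ controls $T$ if and only if no eigenvector of $T$ vanishes on $X$.
\end{proposition}

Let $n_l$ be the least size of a controlling set, and $n_p$ the least size of a controlling set of pendent vertices. Thus $n_p$ is the least number of pendent vertices that meet every MPCS. The next lemma is the usual zero forcing argument \cite{AIM}.

\begin{lemma}\label{lem:force}
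Let $uv$ be an edge and $B$ the component of $T-uv$ containing $v$. An eigenvector that vanishes at all pendent vertices of $T$ in $B$ vanishes on $B$ and at $u$.
\end{lemma}

\begin{proof}
Use induction on $|B|$. If $v$ is pendent, the eigenvector vanishes on $B=\{v\}$. Otherwise it vanishes on $B$ by the induction hypothesis for the other edges at $v$. The eigenvalue equation at $v$ then gives the value $0$ at $u$.
\end{proof}

\section{Branches and Their Poles}\label{sec:poles}

\subsection{Poles and Controllability}

A \emph{branch} is a rooted tree $B$. If its root is $v$, put
\[
\A_B=\LL(B)+\e_v\e_v^{\mathrm T},\qquad
g_B(z)=1-\big((\A_B-z\I)^{-1}\big)_{vv}\in\mathbb Q(z).
\]
In a rooted tree $T$, a non-root vertex $v$ and its descendants form a branch $B_v$, and $\A_{B_v}$ is the principal submatrix of $\LL$ on $B_v$. We write $g_v$ for $g_{B_v}$.

\begin{definition}
The \textbf{poles} of a branch $B$, or of its root, are the poles of $g_B$. A pole is \textbf{leading} if it is the largest of its algebraic conjugates. A rooted tree is \textbf{separated} if no two children of the same vertex have a common pole.
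\end{definition}

By the spectral theorem, the poles of $B$ are the eigenvalues of $\A_B$ that have an eigenvector nonzero at the root. All residues of $g_B$ are positive, so poles never cancel in a sum of such functions. A Schur complement gives
\begin{equation}\label{eq:rec}
g_v(z)=\psi_z(\sigma_v(z)),\qquad
\sigma_v=\sum_{c\text{ child of }v}g_c,\qquad
\psi_z(x)=1-\frac1{1-z+x}.
\end{equation}
This holds at every real $z$, with values in $\mathbb R\cup\{\infty\}$. A sum with an infinite term is $\infty$, and $\psi_z$ is a bijection with $\psi_z(\infty)=1$ and $\psi_z(z-1)=\infty$.

For an integer $M\ge3$, put $z_M=2+2\cos(2\pi/M)$.

\begin{lemma}\label{lem:leading}
Two branches with a common pole have a common leading pole. A leading pole either exceeds $4$ or equals $z_M$, where $M\ge3$ is not twice an odd prime.
\end{lemma}

\begin{proof}
Since $g_B\in\mathbb Q(z)$, its set of poles is closed under conjugation. The integer matrix $\A_B$ is positive definite, and it has determinant $1$ by the matrix-tree theorem. So, as in \cite{BK}, poles are algebraic units all of whose conjugates are positive. By Kronecker's theorem, a leading pole that is at most $4$ is therefore some $z_M$ with $M\ge3$. For an odd prime $p$, we have $z_{2p}=|1-\zeta|^2$ with $\zeta$ a primitive $p$-th root of unity, and this is not a unit.
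\end{proof}

The following lemma is a version of the downer branch criterion of \cite{JLY}.

\begin{lemma}\label{lem:sep}
Let $T$ be rooted at $r$, and let $\y$ be an eigenvector of $T$ with eigenvalue $z$.
\begin{enumerate}
\item[(i)] If $z$ is a pole of a child $c$ of $v$, then $y_v=0$.
\end{enumerate}
Suppose in addition that $T$ is separated.
\begin{enumerate}
\item[(ii)] We have $y_r\ne0$, so $\{r\}$ controls $T$. Every eigenvector of $\A_{B_v}$ is nonzero at $v$.
\item[(iii)] In the situation of (i), $\y$ vanishes on the branches of all other children of $v$.
\item[(iv)] A real number $\mu$ with $\sigma_r(\mu)\neq\infty$ is an eigenvalue of $T$ if and only if $\sigma_r(\mu)=\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every child $c$ of $v$,
\begin{equation}\label{eq:restrict}
(\A_{B_c}-z\I)\,\y_{B_c}=y_v\e_c .
\end{equation}
Taking the inner product with an eigenvector of $\A_{B_c}$ for $z$ that is nonzero at $c$ proves (i).

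For (ii), use induction on the height of the branch. Suppose that an eigenvector of $\A_{B_v}$, or of $\LL$ when $v=r$, vanishes at $v$. Its restriction to a child branch $B_c$ is zero or is an eigenvector of $\A_{B_c}$. In the second case it is nonzero at $c$, and the eigenvalue is a pole of $c$. By separation, exactly one child is of this kind. But the equation at $v$ says that the values at the children sum to zero, a contradiction.

By (ii), every eigenvalue of $\A_{B_c}$ is a pole of $c$. Now (iii) follows from (\ref{eq:restrict}), and (iv) follows from
\[
\det(\LL-\mu\I)=(\sigma_r(\mu)-\mu)\prod_{c\text{ child of }r}\det(\A_{B_c}-\mu\I).\qedhere
\]
\end{proof}

\subsection{Legs}

A \emph{leg} is a path with $a\ge1$ vertices, rooted at an end. Its \emph{index} is the odd number $q=2a+1$, and its \emph{tip} is its last vertex. We write $\gamma_q$ for its function $g_B$. To attach a branch at $v$ means to make its root a child of $v$.

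\begin{lemma}\label{lem:legs}
\begin{enumerate}
\item[(i)] Every eigenvalue of the matrix of a leg is a pole. The leading poles of a leg of index $q$ are the $z_M$ with $M\mid q$ and $M\geq3$. Hence legs with coprime indices have no common pole.
\item[(ii)] The value $\gamma_q(z_M)$ depends only on $q$ modulo $M$. It equals $\infty$, $0$, $1$ for $q\equiv0,1,2$ respectively, and it is finite and at least $1$ for $q\not\equiv0,1$. If $q'\equiv-q\not\equiv0$, then $\gamma_q(z_M)+\gamma_{q'}(z_M)=z_M$.
\item[(iii)] If $z>4$, then $\gamma_q(z)>1$. If $z>5$, then different index sets $Q$ of the same finite size give different sums $\sum_{q\in Q}\gamma_q(z)$.
\item[(iv)] A branch obtained by attaching legs to a rooted tree with $N$ vertices has at most $N$ poles greater than $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=2+2\cos\varphi$ with $0<\varphi<\pi$. Number the vertices $0,\dots,a-1$ from the tip, and put $y_d=(-1)^d\sin((d+\frac12)\varphi)$. The matrix $\A_B-z\I$ maps $(y_0,\dots,y_{a-1})$ to $y_a\e_{a-1}$. Therefore
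\[
\gamma_q(z)=1-\frac{y_{a-1}}{y_a}=1+\cos\varphi-\sin\varphi\,\cot\frac{q\varphi}2 .
\]
This has $a$ poles, at $\varphi=2\pi j/q$ for $1\le j\le a$, which proves (i). Part (ii) follows by taking $\varphi=2\pi/M$, since the cotangent is odd and decreases on $(0,\pi)$.

For $z=2+2\cosh\varphi$ with $\varphi>0$, the same calculation gives
\[
\gamma_q(z)=1+\frac{\sinh((a-\frac12)\varphi)}{\sinh((a+\frac12)\varphi)}
=1+e^{-\varphi}-\delta_q,\qquad \delta_q=\frac{2\sinh\varphi}{e^{q\varphi}-1}.
\]
So $\gamma_q(z)>1$. If $z>5$, then $\delta_{q+2}<e^{-2\varphi}\delta_q<\delta_q/2$. Each $\delta_q$ thus exceeds the sum of all later ones, which proves (iii).

By (i), the matrix of a leg has all eigenvalues below $4$. Part (iv) follows by Cauchy interlacing.
\end{proof}

\section{The Sharp Bound for Pendent Leaders}\label{sec:bound}

\subsection{An Upper Bound}

\begin{proposition}\label{prop:upper}
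Every tree satisfies $n_p\le n_0n_l/(n_l+1)$.
\end{proposition}

\begin{proof}
Let $X$ be a minimum leader set. For each $x\in X$, choose an edge $e_x$ at $x$. Deleting these edges leaves at most $n_l+1$ components. One of them, $K$, contains at least $n_0/(n_l+1)$ pendent vertices of $T$. Take the pendent vertices outside $K$ as leaders.

Suppose that an eigenvector vanishes on these leaders. For each $x\in X$, one component of $T-e_x$ is disjoint from $K$. By Lemma \ref{lem:force}, the eigenvector vanishes at both ends of $e_x$. It thus vanishes on $X$, which is impossible.
\end{proof}

\subsection{All Possible Triples}

There is no other restriction.

\begin{theorem}\label{thm:triples}
Let $n_0,t,s$ be positive integers. There is a tree with $n_0$ pendent vertices, $n_l=t$ and $n_p=s$ if and only if
\[
t\le s\le\frac{t}{t+1}\,n_0 .
\]
\end{theorem}

\begin{proof}
Necessity follows from Proposition \ref{prop:upper}. Conversely, put $\alpha=n_0-s$. The inequalities say that $t\le s\le\alpha t$. So there are integers $m_1=t$ and $0\le m_2,\dots,m_\alpha\le t$ with $m_1+\dots+m_\alpha=s$. Choose distinct primes $q_1,\dots,q_\alpha\equiv1\pmod{12}$.

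\emph{The tree.} Take vertices $u_0,\dots,u_t$. For each $j$, attach a leg of index $q_j$ at each of $u_0,\dots,u_{m_j}$. Let $B$ be the branch formed by $u_t$ and its legs. Let $D$ be a common multiple of all $q_j$ and of all $M$ for which $z_M$ is a pole of $B$. Join $u_{i-1}$ to $u_i$ by a path with $D$ edges if $i<t$, and with $D'$ edges if $i=t$. Here $D'$ is a multiple of $D$, chosen below. The resulting tree $T$ has $s+\alpha=n_0$ pendent vertices.

Let $x_i$ be the neighbor of $u_i$ on the path to $u_{i-1}$. Root $T$ at $x_t$. Its two child branches are $B$ and a branch $B'$ with
\[
g_{B'}(z)=\psi_z^{\,D'-1}(\xi(z)),\qquad \xi=\sigma_{u_{t-1}} .
\]
The function $\xi$ does not depend on $D'$.

\emph{The choice of $D'$.} We arrange that $B$ and $B'$ have no common pole. Let $z$ be a leading pole of $B$. The M\"obius map $\psi_z$ has a matrix with determinant $1$ and trace $2-z$. If $z>4$, it is hyperbolic and does not fix $\infty$, so $\infty$ is not periodic. Hence at most one $D'$ makes $z$ a pole of $B'$. Choose $D'$ outside these finitely many values.

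If $z=z_M$, then $\psi_z^M$ is the identity. Consequently $\xi(z)$ is the sum of the values of all legs at $u_0,\dots,u_{t-1}$, and $g_{B'}(z)=\psi_z^{-1}(\xi(z))$. Suppose that $z$ is a pole of $B'$, so that $\xi(z)=1$. The values of the legs at $u_t$ sum to $z-1$. Their indices also occur at $u_0$, and leg values at $z_M$ are nonnegative. So $z-1\le1$, that is, $M\in\{3,4\}$. Then all $q_j\equiv1\pmod M$ and $\xi(z)=0$, a contradiction.

\emph{Upper bounds.} We claim that $\{x_1,\dots,x_t\}$ controls $T$. Suppose that $\LL\y=z\y$ and that $\y$ vanishes on this set.

First suppose that $z$ is not a pole of any leg. The values at the two neighbors of $x_t$ sum to zero. If they were nonzero, $z$ would be a common pole of $B$ and $B'$. Hence $y_{u_t}=0$. Whenever $y_{u_i}=0$, the vector vanishes on the legs at $u_i$, and, if $i\ge1$, on the path back to $u_{i-1}$. Thus $\y=\mathbf0$.

Now suppose that $z=2+2\cos\varphi$ is a pole of the leg of index $q_j$. Then $y_{u_0}=0$ by Lemma \ref{lem:sep}(i). Along a connecting path that starts with a zero, the value at distance $d$ is proportional to $(-1)^d\sin d\varphi$. Since $q_j\mid D$, all $y_{u_i}$ are zero. Since also $y_{x_i}=0$, the vector vanishes on all connecting paths. At $u_i$, only a leg of index $q_j$ can carry a nonzero vector. Such a vector is nonzero at the root of the leg, which contradicts the equation at $u_i$. Again $\y=\mathbf0$.

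So $n_l\le t$. By Lemma \ref{lem:force}, an eigenvector that vanishes at the $s$ tips of the legs at $u_1,\dots,u_t$ vanishes at every $x_i$. Hence $n_p\le s$.

\emph{Lower bounds.} Fix $j$ and $0\le i<i'\le m_j$, and put $\varphi=2\pi/q_j$. Place an eigenvector of the leg matrix for $z_{q_j}$ on the legs of index $q_j$ at $u_i$ and $u_{i'}$. Place $(-1)^d\sin d\varphi$ on each connecting path between these two vertices, and zero elsewhere. Each piece is nonzero next to the vertices $u_h$ at which it ends. We can therefore rescale the pieces in turn so that the equations at $u_i,\dots,u_{i'}$ hold.

This gives an eigenvector of $T$ that vanishes at all $u_h$ and at all pendent vertices except these two tips. A controlling set of pendent vertices thus contains at least $m_j$ of the $m_j+1$ tips of index $q_j$. Hence $n_p\ge s$. For $j=1$ and $i=0$ we obtain $t$ independent eigenvectors with one eigenvalue, and so $n_l\ge t$.
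\end{proof}

In particular, one interior leader may suffice although half of the pendent vertices are needed. These trees are very long, however, since $D$ is divisible by all the primes $q_j$. For $t=1$ they only give $n_p=O(\log n)$. A polynomial gap requires a different construction.

\section{Trees Controllable by a Single Leader}\label{sec:single}

A leg of prime index $p$ hides its sibling branches from the eigenvalue $z_p$, by Lemma \ref{lem:sep}(iii). We use such legs to decide which pendent vertices detect which of the numbers $z_{p_1},\dots,z_{p_k}$. For each $i$ we then add a branch that makes $z_{p_i}$ an eigenvalue of the whole tree and is hidden from the other $z_{p_j}$. The first two subsections construct these branches without creating common poles.

\subsection{Bundles of Legs}

\begin{definition}
Let $p\ge5$ be prime. A \textbf{$p$-bundle} is a set of five legs whose indices are pairwise coprime, are not divisible by $p$, and satisfy $\gcd(q-1,q'-1)\mid2p$ for any two of them.
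\end{definition}

The set $Q_0=\{5,7,11,23,47\}$ has the stronger property that all these greatest common divisors equal $2$. The purpose of the condition is to exclude small leading poles.

\begin{lemma}\label{lem:positive}
Let $v$ carry five legs with $\gcd(q-1,q'-1)\mid d$ for any two of their indices, and possibly other branches. Let $z=z_M$ with $M\nmid d$, or let $4<z\le5$. If $0<g_c(z)\le1$ for every child branch $B_c$ of $v$ that is not a leg, then $0<g_v(z)\le1$.
\end{lemma}

\begin{proof}
Every term of $\sigma_v(z)$ is nonnegative or infinite. If one is infinite, then $g_v(z)=1$. Suppose that all are finite. For $z=z_M$, at most one of the five indices is $1$ modulo $M$, so $\sigma_v(z)\ge4>z$ by Lemma \ref{lem:legs}(ii). For $4<z\le5$, we have $\sigma_v(z)>5\ge z$ by Lemma \ref{lem:legs}(iii). In both cases (\ref{eq:rec}) gives $0<g_v(z)<1$.
\end{proof}

\begin{lemma}\label{lem:sieve}
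Let $\rho_1,\dots,\rho_5$ be nonzero residues modulo a prime $p\ge5$, and let $Y\ge1$ be an integer. In time polynomial in $pY$ one can list $Y^5$ different $p$-bundles with indices $q_1<\dots<q_5$ and $q_h\equiv\rho_h\pmod p$. For every $\varepsilon>0$, all their indices are $O_\varepsilon((pY)^{1+\varepsilon})$.
\end{lemma}

\begin{proof}
We choose $a_1<\dots<a_5$ in turn and put $q_h=2a_h+1$. The congruence restricts $a_h$ to a progression $a=a^*+px$. Let $\Pi=p\prod_{i<h}a_i(2a_i+1)$, and let $\omega$ be the number of distinct primes dividing $\Pi$. Call $a$ admissible if $p^2\nmid a$ and no prime divisor $\ell\ne p$ of $\Pi$ divides $a(2a+1)$. Admissible choices produce a $p$-bundle.

For each prime $\ell\mid\Pi$, at most two classes of $x$ modulo $\ell$ are excluded, and only one if $\ell=2$. By inclusion-exclusion, $W$ consecutive values of $x$ include at least $W3^{-\omega}-3^\omega$ admissible ones. Thus any $9^\omega+1$ consecutive values include one.

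At each step, allow the first $Y$ admissible values of $a$ above $a_{h-1}$, with $a_0=0$. Then $a_h\le a_{h-1}+pY(9^\omega+1)$. Since $9^\omega=O_\eta(\Pi^\eta)$ for every $\eta>0$, and there are only five steps, the bound follows.
\end{proof}

\subsection{Branches with a Prescribed Value}

Fix a prime $p\ge5$. Put $\lambda=z_p$, $\psi=\psi_\lambda$ and $\Gamma_p=\{\gamma_q(\lambda):p\nmid q\}$. By Lemma \ref{lem:legs}(ii), the set $\Gamma_p$ is closed under $\gamma\mapsto\lambda-\gamma$ and contains $0$, $1$, $\lambda-1$ and $\lambda$.

\begin{definition}
A \textbf{$p$-scheme} is a rooted tree in which each vertex $v$ has at most two children and has a label $c_v$, given as a sum of five elements of $\Gamma_p$. The \textbf{value} of $v$ is $\psi$ applied to the sum of $c_v$ and the values of its children. We require that no vertex has two children of value $\infty$. The value of a scheme is that of its root, and the empty scheme has value $0$.

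A \textbf{realization} is a branch obtained by attaching at each $v$ a $p$-bundle whose values at $\lambda$ sum to $c_v$.
\end{definition}

By (\ref{eq:rec}), the value of $v$ equals $g_v(\lambda)$ in every realization.

\begin{lemma}\label{lem:moves}
Let a $p$-scheme have value $x\in\mathbb R\cup\{\infty\}$. By placing a path of $O(1)$ new vertices above it, one obtains a scheme of any of the values
\[
R(x):=1-1/x,\qquad \psi^{-1}(x),\qquad x+\gamma,\qquad x-\gamma\qquad(\gamma\in\Gamma_p).
\]
If a second scheme has finite value $x'$, then three new vertices combine the two into a scheme of value $x+x'$.
\end{lemma}

\begin{proof}
A new root with label $c$ gives $\psi(x+c)=R(x+c+1-\lambda)$. The labels $\lambda-1$, $(\lambda-1)+\gamma$ and $0$ thus give $R(x)$, $R(x+\gamma)$ and $R(x+1-\lambda)$. Since $R^3$ is the identity, two further vertices give $x+\gamma$ or $x+1-\lambda$. The remaining operations follow from the identities of M\"obius maps
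\begin{gather*}
x-1=R^2\big(R^2(x)+1\big),\qquad \psi^{-1}(x)=R^2(x)+(\lambda-1),\\
x-\gamma=x+(\lambda-\gamma)+(1-\lambda)-1 .
\end{gather*}
Finally, a common parent of the two schemes with label $\lambda-1$ has value $R(x+x')$. Apply $R$ twice more.
\end{proof}

\begin{lemma}\label{lem:realize}
Let a $p$-scheme have $N$ vertices, of which $b$ have two children, and let its root have exactly one child. Let $Z\subset(5,\infty)$ be finite and let $f:Z\to\mathbb R$. Put $Y=\lceil(N+|Z|+1)^{1/5}\rceil$. Then the scheme has a separated realization $G$ such that:
\begin{enumerate}
\item[(i)] $0<g_G(z)\le1$ for $z=z_M$ with $M\nmid2p$ and for $4<z\le5$, and every leading pole of $G$ equals $\lambda$ or exceeds $5$;
\item[(ii)] $g_G(z)\ne f(z)$ for all $z\in Z$;
\item[(iii)] $G$ has $O_\varepsilon\big(Np^{1+\varepsilon}+(b+2)(pY)^{1+\varepsilon}\big)$ vertices, for every $\varepsilon>0$.
\end{enumerate}
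\end{lemma}

\begin{proof}
In any realization, the inequalities in (i) hold at every scheme vertex, by Lemma \ref{lem:positive} and induction. By Lemma \ref{lem:leading}, every leading pole of a scheme vertex therefore equals $\lambda$ or exceeds $5$. A leg of a $p$-bundle has no such leading pole, and two legs of one bundle have no common pole. Two sibling scheme vertices do not share the pole $\lambda$, by the definition of a scheme. For separation, it remains to prevent them from sharing a pole greater than $5$.

Choose the bundles from the bottom up. Suppose that everything below $v$ is fixed except its own bundle, and let $z>5$. If a child of $v$ has the pole $z$, then $g_v(z)=1$ for every bundle. Otherwise different bundles give different values $g_v(z)$, by Lemma \ref{lem:legs}(iii). In either case at most one bundle makes $z$ a pole of $v$.

Lemma \ref{lem:sieve} offers $Y^5>N+|Z|$ bundles for a given label. We use this choice at $b+2$ vertices.
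\begin{itemize}
\item Of two sibling scheme vertices, complete one first. It has at most $N$ poles greater than $5$, by Lemma \ref{lem:legs}(iv). Choose the bundle of the other so that it has none of these poles.
\item At the child of the root, choose the bundle so that no element of $Z$ is a pole.
\item At the root, each $z\in Z$ now excludes at most one bundle through the equation $g_G(z)=f(z)$. Choose a bundle that is not excluded.
\end{itemize}
At all other vertices, use Lemma \ref{lem:sieve} with $Y=1$. This gives (ii) and (iii).
\end{proof}

\subsection{The Construction}

Write $[k]=\{1,\dots,k\}$.

\begin{proposition}\label{prop:main}
Let $k\ge4$ and $m\ge0$, and let $C_1,\dots,C_m$ be distinct subsets of $[k]$. In time polynomial in $k+m$ one can construct a tree $T$ with $n_l=1$ and the following properties.
\begin{enumerate}
\item[(i)] There are eigenvectors $\y^1,\dots,\y^k$ such that, for each pendent vertex $u$, the set $\{j:y^j_u\ne0\}$ is contained in $C\cup\{j_0\}$. Here $j_0\in[k]$, and $C$ is a singleton or one of the $C_t$; both depend on $u$.
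\item[(ii)] There are pendent vertices $u_1,\dots,u_m$ such that $\{u_t:t\in J\}$ controls $T$ whenever $\bigcup_{t\in J}C_t=[k]$.
\item[(iii)] If $m=0$, then $T$ has at most $k^{3+o(1)}$ vertices as $k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The tree.} Let $p_1,\dots,p_k,p_1',\dots,p_k'$ be the first $2k$ primes above $47$. They are $O(k\log k)$. Let $P$ consist of these primes and $Q_0$, and put $\lambda_i=z_{p_i}$. The root $r$ has children $w_1,\dots,w_m,v_1,\dots,v_k$, which we call \emph{hubs}.
\begin{itemize}
\item At $w_t$, attach $k+5$ legs, with indices $Q_0\cup\{p_j:j\notin C_t\}\cup\{p'_j:j\in C_t\}$.
\item At $v_i$, attach legs with indices $P\setminus\{p_i\}$, and a realization $G_i$ of a $p_i$-scheme described below.
\end{itemize}
Let $\beta_h$ be the sum of the functions $\gamma_q$ over the legs attached at the hub $h$. Lemma \ref{lem:positive}, applied to $Q_0$ with $d=2$, gives
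\begin{equation}\label{eq:w}
0<g_{w_t}(z)\le1\qquad\text{for all }z=z_M\text{ and for }4<z\le5 .
\end{equation}

\emph{The schemes.} Fix $i$, and evaluate all functions at $\lambda=\lambda_i$. Every hub with a leg of index $p_i$ has $g_h=1$, whatever its other branches are. These hubs are the $v_j$ with $j\ne i$ and the $w_t$ with $i\notin C_t$. Let $d_i\le k+m$ be their number. We shall have $\sigma_r(\lambda)=\lambda$ if $g_{v_i}$ equals
\[
\tau_i=\lambda-d_i-\sum_{t:\,i\in C_t}\psi(\beta_{w_t}).
\]
This number is finite by (\ref{eq:w}).

For $i\in C_t$, the number $\beta_{w_t}$ is a sum of $k+5$ elements of $\Gamma_{p_i}$, and
\[
-\psi(\beta_{w_t})=R(\lambda-1-\beta_{w_t})-2 .
\]
By Lemma \ref{lem:moves}, this is the value of a scheme that is a path with $O(k)$ vertices. Now start from the empty scheme, add $\lambda$, subtract $1$ a total of $d_i$ times, and add these values. The result is $\tau_i$. Then apply $\psi^{-1}$ and subtract the $2k+4$ terms of $\beta_{v_i}$, which also lie in $\Gamma_{p_i}$.

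We obtain a scheme of value $\psi^{-1}(\tau_i)-\beta_{v_i}$, possibly $\infty$. It has $O(k(m+1))$ vertices, at most $m$ of them have two children, and its root has one child. With any realization $G_i$,
\begin{equation}\label{eq:tuned}
g_{v_i}(\lambda_i)=\tau_i\ne\infty,\qquad\sigma_r(\lambda_i)=\lambda_i .
\end{equation}

\emph{Separation.} Choose $G_1,\dots,G_k$ in this order by Lemma \ref{lem:realize}. For $G_i$, let $Z$ be the set of poles greater than $5$ of $w_1,\dots,w_m,v_1,\dots,v_{i-1}$, and let $f(z)=z-1-\beta_{v_i}(z)$. By (\ref{eq:rec}), $v_i$ then has no pole in $Z$.

The legs at a hub have distinct prime indices. They share no pole with $G_i$ at $v_i$, by Lemma \ref{lem:realize}(i) and because the index $p_i$ is absent there. It remains to compare the hubs.

By Lemmas \ref{lem:realize}(i) and \ref{lem:positive}, $g_{v_i}$ is finite on $(4,5]$ and at each $z_M$ with $M\nmid2p_i$. Together with (\ref{eq:w}), (\ref{eq:tuned}) and Lemma \ref{lem:leading}, this shows that every leading pole of a hub exceeds $5$. Pairs involving some $v_i$ therefore have no common pole, by the choice of $Z$. A common pole $z>5$ of $w_t$ and $w_{t'}$ would give $\beta_{w_t}(z)=z-1=\beta_{w_{t'}}(z)$. For $t\neq t'$ this contradicts Lemma \ref{lem:legs}(iii), since their index sets are different and have equal size. Thus $T$ is separated, and $n_l=1$ by Lemma \ref{lem:sep}(ii).

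\emph{Proof of (i).} By (\ref{eq:tuned}) and Lemma \ref{lem:sep}(iv), each $\lambda_j$ is an eigenvalue. Let $\y^j$ be an eigenvector for it. A pendent vertex $u$ lies below one hub $h$. Put $C=\{i\}$ if $h=v_i$, and $C=C_t$ if $h=w_t$. If $j\notin C$, then $h$ carries a leg of index $p_j$. By Lemma \ref{lem:sep}(iii), $y^j_u=0$ unless $u$ is the tip of that leg. The exception occurs for at most one $j$.

\emph{Proof of (ii).} Let $q\in P\setminus\{p_1,\dots,p_k\}$. Every $v_i$ carries a leg of index $q$, so $g_{v_i}(z_q)=1$. With (\ref{eq:w}), we see that $\sigma_r(z_q)$ is finite and at least $k>z_q$. Hence neither $z_q$ nor any of its conjugates is an eigenvalue of $T$.

Let $u_t$ be the tip of the leg of index $5$ at $w_t$. Suppose that an eigenvector $\y$ with eigenvalue $z$ vanishes at $u_t$. Then $y_{w_t}=0$ by Lemma \ref{lem:force}. Since $y_r\ne0$, the equation at $w_t$ shows that $\y$ is nonzero at some child of $w_t$. So $z$ is a pole of a leg at $w_t$. By the previous paragraph, $z$ is conjugate to $\lambda_j$ for some $j\notin C_t$, and $j$ is determined by $z$. If $\y$ vanishes at $u_t$ for all $t\in J$, this $j$ lies outside $\bigcup_{t\in J}C_t$. This proves (ii).

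\emph{Size and running time.} By Lemma \ref{lem:legs}(iv), each set $Z$ has $O(k^2(m+1))$ elements. So Lemma \ref{lem:realize}(iii) bounds the size of $T$ by a polynomial in $k+m$. If $m=0$, then $N=O(k)$, $b=0$ and $Y=O(k^{2/5})$. Each $G_i$ then has at most $k^{2+o(1)}$ vertices, and the legs at $v_i$ have $O(k^2\log k)$ vertices in total. This proves (iii).

The schemes are explicit, and each bundle is selected from a list of polynomial length. Testing a bundle means deciding whether two integer polynomials have a common root greater than $5$. These polynomials come from the functions $g_B$ and have polynomial degree and bit length. A greatest common divisor and a Sturm sequence decide this in polynomial time.
\end{proof}

\subsection{Polynomial Gap and Hardness}

\begin{theorem}\label{thm:gap}
For every $k\ge4$ there is a tree with $n_l=1$ and $n_p\ge k/2$, and its number of vertices is at most $k^{3+o(1)}$ as $k\to\infty$. Along this sequence, $n_p\ge n^{1/3-o(1)}$.
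\end{theorem}

\begin{proof}
Take $m=0$ in Proposition \ref{prop:main}. Each pendent vertex lies in the support of at most two of $\y^1,\dots,\y^k$.
\end{proof}

\begin{theorem}\label{thm:cover}
From a feasible set cover instance with nonempty ground set and optimum $\kappa$, one can construct in polynomial time an unweighted tree with $n_l=1$ and $n_p=\kappa$.
\end{theorem}

\begin{proof}
Let the instance have $m$ distinct sets, so that $\kappa\le m$. Replace each element by $\max(m,4)$ copies. This does not change $\kappa$. Apply Proposition \ref{prop:main} to the resulting sets $C_1,\dots,C_m\subseteq[k]$. Part (ii) gives $n_p\le\kappa$.

Consider $s<\kappa$ pendent vertices. For each of them, the set $C$ of part (i) is contained in some $C_t$. These $s$ sets miss all copies of some original element. There are at least $m>s$ copies, and the indices $j_0$ account for at most $s$ of them. So some $\y^j$ vanishes at all $s$ vertices, and $n_p\ge\kappa$.
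\end{proof}

\begin{corollary}\label{cor:approx}
There is a constant $c>0$ such that it is NP-hard to approximate $n_p$ within a factor $c\ln n$, even for unweighted trees with $n_l=1$. For every tree, a controlling set of at most $(1+\ln n)\,n_p$ pendent vertices can be found in polynomial time.
\end{corollary}

\begin{proof}
Set cover is NP-hard to approximate within some constant times the logarithm of the instance size \cite{RS}. The first claim follows from Theorem \ref{thm:cover}, since $n$ is polynomial in that size.

The second claim is the standard greedy bound, as in \cite{Olshevsky}. The dimension of the span of $\{\LL^i\e_u:u\in X,\ 0\le i<n\}$ is an integer-valued monotone submodular function of $X$. It equals $n$ exactly when $X$ controls $T$. Wolsey's theorem \cite{Wolsey} shows that greedy selection among the pendent vertices reaches the value $n$ within a factor $1+\ln n$ of the optimum.
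\end{proof}

\section{Examples and Discussion}\label{sec:examples}

\subsection{A Tree with 22 Vertices}

Join $u_0$ to $u_1$ by a path with $15$ edges. At each of $u_0$ and $u_1$, attach one leg with one vertex and one leg with two vertices. Their indices are $3$ and $5$. As in the proof of Theorem \ref{thm:triples}, the tips of index $3$ are the only pendent vertices in the support of one eigenvector, and the same holds for the tips of index $5$. Hence $n_p\ge2$.

For the branch $B$ formed by $u_1$ and its legs, $\A_B$ has characteristic polynomial $z^4-7z^3+14z^2-8z+1$. This is the minimal polynomial of $z_{30}$. At $z=z_{30}$, the map $\psi_z$ is elliptic of order $15$, so
\[
g_{B'}(z)=\psi_z^{14}(z-1)=\psi_z^{13}(\infty)\ne\infty .
\]
Thus $B$ and $B'$ have no common pole, and the same proof shows that the neighbor $x_1$ of $u_1$ on the long path controls the tree. By Proposition \ref{prop:upper}, $(n_0,n_l,n_p)=(4,1,2)$.

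\subsection{Random Trees}

A loss is also the typical behavior.

\begin{corollary}
There is a constant $c>0$ such that a uniformly random labelled tree on $n$ vertices satisfies $n_p-n_l\ge cn$ with probability tending to $1$.
\end{corollary}

\begin{proof}
Let $H$ be the tree constructed in Theorem \ref{thm:triples} for $(n_0,t,s)=(8,1,4)$, rooted at $u_0$. Suppose that a rooted tree $T$ has $\nu$ non-root vertices whose branches are copies of $H$. These copies are disjoint.

The tree $H$ has four eigenvectors that vanish at $u_0$ and whose supports contain disjoint pairs of tips and no other pendent vertex. They extend by zero to eigenvectors of $T$. So a minimum controlling set $X$ of pendent vertices has at least four vertices in each copy. Replace them by three vertices: $x_1$, $u_0$ and the parent of $u_0$.

An eigenvector of $T$ that vanishes on the new set satisfies the eigenvalue equation of $H$ on each copy. Since $\{x_1\}$ controls $H$, it vanishes on every copy, and hence on $X$. This is impossible, so $n_l\le n_p-\nu$.

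In a uniformly random rooted labelled tree, the proportion of vertices whose branch is a fixed rooted tree converges in probability to a positive constant \cite{Aldous}. The claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The pendent vertices of a tree meet every MPCS, but they may do so inefficiently. The inequalities $n_l\le n_p\le n_0n_l/(n_l+1)$ describe all possible values of the three parameters. Even when one leader controls the tree, the number of pendent leaders can be polynomial in the order, and selecting them is as hard to approximate as set cover, up to a constant factor.

We have not determined the largest $n_p$ among trees with $n$ vertices and $n_l=1$. Theorem \ref{thm:gap} and the trivial linear bound place its growth exponent between $1/3$ and $1$. The trees of Section \ref{sec:single} have unbounded degree, and we do not know whether a polynomial gap occurs for trees of bounded degree.

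\end{document}
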